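# Invariances of random field paths by reflection, with applications in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ginsbourger, Roustant and Durrande showed that linear invariances of the paths of a centred random field can be read off its covariance kernel. In the Gaussian case, they pass from paths to kernel through the Loève isometry, an auxiliary operator, Mercer's theorem and the Karhunen–Loève expansion. We replace this chain by one symmetry: a Gaussian field has the same law as its mirror image in a Kriging predictor. The resulting proof needs no topology, series expansion or integrability condition, and it covers all measurable linear operators, bounded or not. The results on composition operators and on the auxiliary operator are also recovered in full, from a single second-order identity.

## 1. Introduction

When a random field serves as a prior for an unknown function, structural knowledge about that function has to be expressed through the mean and the covariance. Such knowledge often takes the form $T(f)=f$ for a linear operator $T$, as with symmetry, additivity or harmonicity. Following work on finite group actions [3] and additive kernels [4], Ginsbourger, Roustant and Durrande [1] obtained the following criterion for a centred field $(Z_x)_{x\in D}$ with kernel $k$:

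$$
Z=T(Z)\ \text{up to a modification}\iff T(k(\cdot,y))=k(\cdot,y)\ \text{ for all } y\in D. \tag{$\star$}
$$

The left-hand side means that $\mathbb P(Z_x=T(Z)_x)=1$ for each $x$.

For combinations of composition operators, $(\star)$ is [1, Prop. 3]. Its extension to further operators, for Gaussian $Z$, takes three steps:

1. The Loève isometry turns $T$ into an operator $\mathcal T$ on the reproducing kernel Hilbert space (RKHS) of $k$ [1, Prop. 6].
2. The criterion is proved with $\mathcal T$ on the right-hand side [1, Prop. 7].
3. The Mercer and Karhunen–Loève expansions identify $\mathcal T$ with $T$ when $T$ is bounded on an $L^2$ space [1, Section 3.2].

Other routes are available. The journal version [2] treats operators defined by signed measures, and reaches further operators through representations of Gaussian fields. Distributional differential constraints are handled in [5]. In [6], closed operators are exchanged with expectations by Hille's theorem, under Bochner integrability assumptions. The Gaussian criterion also follows from the theory of measurable linear functionals ([7, 8] and [9, Section 2.10]), where the usual proofs use the Cameron–Martin theorem and a zero–one law, or a series expansion.

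Our main contribution is a direct proof of $(\star)$ in the Gaussian case. It uses only that a centred Gaussian vector is determined in law by its covariance, and that a finite measure is determined by its values on cylinder sets. We claim the argument, not the statement. The symmetry behind it is also classical: it is the Gaussian form of Lévy's sign change for sums of symmetric variables (see, e.g., [10]), and related reflections are used for couplings in [11].

The gain is smaller for Propositions 3, 6 and 7 of [1] taken on their own, whose original proofs are already brief. We merge them into one computation, but it rests on the same orthogonality as the originals.

Section 2 contains that computation. Section 3 presents the reflection argument. Section 4 treats conditioning, and Section 5 concludes. No result of [1] is used.

## 2. Invariance in second-order settings

### 2.1. Notation

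Let $D$ be any set and $Z$ a centred square-integrable field on $D$. Write $k_y=k(\cdot,y)$, and let $\mathcal L(Z)$ be the closed span of the $Z_x$ in $L^2(\mathbb P)$. The RKHS $\mathcal H$ is the Hilbert space of functions on $D$ in which $\mathcal H_0=\operatorname{span}(k_y,\ y\in D)$ is dense and $h(x)=\langle h,k_x\rangle_{\mathcal H}$ [13].

For $U\in\mathcal L(Z)$, put $h_U(x)=\mathbb E[UZ_x]$. If $U=\sum_j a_jZ_{y_j}$ is a finite sum, then

$$
h_U=\sum_j a_jk_{y_j}\qquad\text{and}\qquad \|h_U\|_{\mathcal H}^2=\sum_{i,j}a_ia_jk(y_i,y_j)=\|U\|_2^2. \tag{1}
$$

### 2.2. An identity for the defect of invariance

The next statement contains Propositions 6 and 7 of [1], without their Gaussianity, compactness and continuity assumptions. Eq. (2) is an instance of the known equality between root mean square and worst-case errors (see, e.g., [12, Theorem 4.9]).

**Proposition 1.** *Let $T$ be an operator on the paths of $Z$ with $T(Z)_x\in\mathcal L(Z)$ for all $x$. There is exactly one linear map $\mathcal T:\mathcal H\to\mathbb R^D$ such that each form $h\mapsto\mathcal T(h)(x)$ is continuous and $\mathcal T(k_y)(x)=\operatorname{cov}(T(Z)_x,Z_y)$ for all $x,y$. It satisfies*

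$$
\|Z_x-T(Z)_x\|_2=\sup\big\{|h(x)-\mathcal T(h)(x)|:\ h\in\mathcal H_0,\ \|h\|_{\mathcal H}\le1\big\}, \tag{2}
$$

*and the following are equivalent:*

- *(i) $Z=T(Z)$ up to a modification;*
- *(ii) $\mathcal T(k_y)=k_y$ for all $y\in D$;*
- *(iii) $\mathcal T=\mathrm{Id}_{\mathcal H}$.*

*Proof.* Let $U$ range over the finite sums in (1). Linearity forces $\mathcal T(h_U)(x)=\mathbb E[U\,T(Z)_x]$. This is at most $\|h_U\|_{\mathcal H}\|T(Z)_x\|_2$ in absolute value, so it is a well-defined linear form on $\mathcal H_0$ with a unique continuous extension to $\mathcal H$. Now

$$
h_U(x)-\mathcal T(h_U)(x)=\mathbb E\big[U\,(Z_x-T(Z)_x)\big].
$$

The $U$ are dense in $\mathcal L(Z)$, which contains $Z_x-T(Z)_x$, so taking the supremum over $\|U\|_2\le1$ gives (2). The left side of (2) vanishes for all $x$ exactly when (i) holds. The right side does so exactly when (ii) holds, or by continuity (iii). ∎

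### 2.3. Combinations of composition operators

**Corollary 1** ([1, Prop. 3]). *Let $T(f)=\sum_{i=1}^q\alpha_i\,f\circ v_i$, with $\alpha_i\in\mathbb R$ and arbitrary maps $v_i:D\to D$. Then $(\star)$ holds for every centred square-integrable $Z$.*

*Proof.* The variable $T(Z)_x=\sum_i\alpha_iZ_{v_i(x)}$ lies in $\mathcal L(Z)$, and its covariance with $Z_y$ is $T(k_y)(x)$. Apply Proposition 1. ∎

**Remark 1.** When these conditions hold, $Z$ has a modification all of whose paths are invariant. Choose an algebraic basis $(Z_y)_{y\in I}$ of the span of the $Z_x$ in $L^2(\mathbb P)$, and let $A_x=\sum_{y\in I}c_y(x)Z_y$ be the finite expansion of $Z_x$. Uniqueness of coefficients gives $T(c_y)=c_y$, so $T(A)=A$ surely.

## 3. Measurable operators. The Gaussian case

For a general $T$, condition (ii) above still involves the random field $T(Z)$, through the definition of $\mathcal T$. The useful criterion is $(\star)$, where $T$ itself acts on the kernel. We now prove it without using Proposition 1 or the space $\mathcal H$.

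Let $Z$ be centred Gaussian, and let $E\subset\mathbb R^D$ be a vector space containing its paths and the functions $k_y$. Equip $E$ with the $\sigma$-field $\mathcal E$ generated by the evaluations $f\mapsto f(x)$. A *cylinder based on* a finite set $F\subset D$ is a set $\{f\in E: f_{|F}\in B\}$ with $B$ Borel. Cylinders include $E$, are stable under intersection and generate $\mathcal E$. Hence two finite measures that agree on cylinders are equal.

**Definition 1.** A linear operator $T:E\to\mathbb R^D$ is *measurable* if $f\mapsto T(f)(x)$ is $\mathcal E$-measurable for each $x$.

### 3.1. Reflecting a field in its Kriging predictor

Let $\xi_1,\dots,\xi_n$ be orthonormal in $\mathcal L(Z)$, with every $h_{\xi_i}$ in $E$, and let $V$ be their span. The orthogonal projection of $Z_x$ on $V$, that is, its Kriging predictor, is $\sum_i\xi_ih_{\xi_i}(x)$. Define a field $Z^*$ with paths in $E$ by

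$$
Z+Z^*=2\sum_{i=1}^n\xi_i\,h_{\xi_i}. \tag{3}
$$

Then $Z_x^*$ is the image of $Z_x$ under the orthogonal reflection of $\mathcal L(Z)$ about $V$. This reflection preserves inner products and fixes $V$, and the elements of $\mathcal L(Z)$ are centred and jointly Gaussian. Therefore:

$$
Z^*\text{ has the same law as }Z,\quad\text{and}\quad Z^*_y=Z_y\ \text{a.s. whenever }Z_y\in V. \tag{4}
$$

### 3.2. Invariances of Gaussian paths

**Proposition 2.** *For every measurable linear form $\ell$ on $E$,*

$$
\ell(Z)=0\ \text{a.s.}\iff \ell(k_y)=0\ \text{ for all }y\in D.
$$

*Consequently, $(\star)$ holds for every measurable linear operator $T$.*

*Proof.* $\Rightarrow$: If $k(y,y)=0$, then $k_y=0$. Otherwise, reflect about the span of $Z_y$. By (4), $\ell(Z^*)=0$ a.s., so (3) gives $Z_y\,\ell(k_y)/k(y,y)=0$ a.s. Hence $\ell(k_y)=0$.

$\Leftarrow$: Let $A$ be a cylinder based on $F$, and reflect about $\operatorname{span}(Z_y,\ y\in F)$. The $h_{\xi_i}$ are linear combinations of the $k_y$, so (3) gives $\ell(Z^*)=-\ell(Z)$. By (4),

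$$
\mathbb P(Z\in A,\ \ell(Z)>0)=\mathbb P(Z^*\in A,\ \ell(Z^*)>0)=\mathbb P(Z\in A,\ \ell(Z)<0).
$$

The two outer terms are finite measures in $A$, so they agree for all $A\in\mathcal E$. Taking $A=\{\ell>0\}$ and then $A=\{\ell<0\}$ gives $\ell(Z)=0$ a.s.

For the last assertion, take $\ell(f)=f(x)-T(f)(x)$ for each $x$. ∎

**Example 1 (Bounded operators).** The setting of [1] is a compact $D\subset\mathbb R^d$, a continuous kernel and paths in $E=C(D)$. This space is separable and its balls belong to $\mathcal E$, so all continuous linear forms are measurable. For instance, given a finite measure $\nu$, we have $\int Z\,d\nu=0$ a.s. if and only if $\int k_y\,d\nu=0$ for all $y$.

If $T$ is bounded on $L^2(\nu)$, apply Proposition 2 to the countably many forms $\langle f-T(f),e_j\rangle_{L^2(\nu)}$, where $(e_j)$ is an orthonormal basis. It follows that $T(Z)=Z$ in $L^2(\nu)$ a.s. if and only if $T(k_y)=k_y$ in $L^2(\nu)$ for all $y$.

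**Example 2 (Differential operators).** Let $D$ be open and $E=C^r(D)$. Derivatives are pointwise limits of difference quotients, so every linear differential operator of order at most $r$ is measurable. No norm making it bounded has to be found.

With $r=2$ and $T(f)=f+\Delta f$, the paths are a.s. harmonic if and only if every $k_y$ is harmonic. A single null set serves for all $x$ because $\Delta Z$ is continuous.

### 3.3. Identifying the operator on the RKHS

The criterion no longer requires us to identify $\mathcal T$ with $T$, but the same reflection does this too.

**Proposition 3.** *Let $\ell$ be a measurable linear form with $\ell(Z)\in L^2(\mathbb P)$. Then $\ell(Z)\in\mathcal L(Z)$, and*

$$
\mathbb E[\xi\,\ell(Z)]=\ell(h_\xi)\qquad\text{whenever }\xi\in\mathcal L(Z)\text{ and }h_\xi\in E. \tag{5}
$$

*Hence a measurable $T$ with every $T(Z)_x$ square-integrable satisfies the hypothesis of Proposition 1, and $\mathcal T=T$ on $\mathcal H\cap E$.*

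*Proof.* The reflection fixes each $\xi_i$, so $(\xi_1,\dots,\xi_n,Z^*)$ has the law of $(\xi_1,\dots,\xi_n,Z)$. Applying $\ell$ to (3) and conditioning gives

$$
\mathbb E[\ell(Z)\mid\xi_1,\dots,\xi_n]=\sum_i\xi_i\,\ell(h_{\xi_i}).
$$

The case $n=1$ yields (5), after scaling. The formula also shows that $\mathbb E[\ell(Z)\mid Z_y,\ y\in F]\in\mathcal L(Z)$ for finite $F$. These projections approximate $\ell(Z)$ in $L^2$, since indicators of cylinders span a dense subspace of $L^2$ for the law of $Z$. So $\ell(Z)\in\mathcal L(Z)$.

Finally, write $h\in\mathcal H\cap E$ as a limit in $\mathcal H$ of functions $h_{U_m}$, with $U_m$ finite sums. By (1), the $U_m$ converge to some $\xi\in\mathcal L(Z)$, and $h_\xi=h$. Then

$$
\mathcal T(h)(x)=\lim_m\mathbb E[U_mT(Z)_x]=\mathbb E[\xi\,T(Z)_x]=T(h)(x). \qquad ∎
$$

In particular, both sides of $(\star)$ are equivalent to $T(h)=h$ for all $h\in\mathcal H\cap E$.

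**Remark 2.** In Example 1 we have $\mathcal H\subset C(D)$, because convergence in $\mathcal H$ implies uniform convergence. Let $T$ be bounded on $L^2(\nu)$, and put $\ell_j(f)=\langle T(f),e_j\rangle_{L^2(\nu)}$. Since $\mathbb E\|Z\|^2_{L^2(\nu)}<\infty$, we have $T(Z)=\sum_j\ell_j(Z)e_j$ in $L^2(\mathbb P\otimes\nu)$. Applying Proposition 3 to each $\ell_j$ gives $T(Z)_x\in\mathcal L(Z)$ for $\nu$-almost every $x$, and $\mathcal T(h)=T(h)$ in $L^2(\nu)$. These are the conclusions of [1, Section 3.2].

**Example 3 (Gaussianity cannot be dropped).** On $D=[0,1]$, let $Z=\varepsilon\mathbf 1_{[\tau,1]}$, where $\tau$ is uniform on $(0,1)$ and $\varepsilon$ is an independent fair sign. Then $k(x,y)=\min(x,y)$. Let

$$
E=C(D)\oplus\operatorname{span}(\mathbf 1_{[a,1]},\ 0<a<1),
$$

and let $T$ be the projection on the first summand. It is measurable: with $\delta_{j,n}=f(jx/n)-f((j-1)x/n)$,

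$$
f(x)-T(f)(x)=\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{j=1}^n\delta_{j,n}\mathbf 1_{\{|\delta_{j,n}|>1/m\}}.
$$

Here $T(k_y)=k_y$ but $T(Z)=0$, so $(\star)$ fails, although Proposition 1 applies with $\mathcal T=0$. Thus no argument using only second moments can prove Proposition 2.

## 4. Consequences in Gaussian process regression

Keep the setting of Section 3. Observe $\mathbf Z=(Z_{x_1},\dots,Z_{x_n})^t$, with invertible covariance matrix $K$, and put $\mathbf k(x)=(k(x,x_i))_{i\le n}$. Given $\mathbf Z=\mathbf y$, the predictor and the conditional kernel are

$$
m(x)=\mathbf k(x)^tK^{-1}\mathbf y,\qquad c(x,x')=k(x,x')-\mathbf k(x)^tK^{-1}\mathbf k(x').
$$

**Corollary 2** ([1, Prop. 8]). *If a measurable linear $T$ fixes every $k_y$, then it fixes $m$ and every $c(\cdot,x')$, and the conditioned field is $T$-invariant up to a modification.*

*Proof.* Put $M=\mathbf k(\cdot)^tK^{-1}\mathbf Z$. The functions $m$ and $c(\cdot,x')$ and the paths of $M$ lie in $\mathcal H_0$, so $T$ fixes them. The residual $Z-M$ is uncorrelated with $\mathbf Z$, hence independent of it. The conditional law is therefore that of $Z-M+m$, as in Matheron's conditioning by Kriging [14]. This field is invariant because $Z$ is, by Proposition 2. ∎

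## 5. Concluding remarks and perspectives

The Gaussian criterion comes down to one observation. If a linear form vanishes on the kernel, its sign on the path can be reversed while preserving both the law of the field and any prescribed finite set of its values. A measurable form with this property must vanish almost surely. Integral and differential operators are covered alike, and only their measurability has to be checked.

Outside the Gaussian case, Example 3 shows that measurability is not enough. Proposition 1 remains valid there, but identifying $\mathcal T$ with $T$ requires more structure, as in Corollary 1 or in [2, 5, 6]. It would be interesting to know which non-Gaussian fields satisfy $(\star)$ for every measurable operator.
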